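# Lower Bounds for the Decomposition Cardinality of a Single Row

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of writing a row of $N$ non-negative integers as a positively weighted sum of as few intervals as possible. This is multileaf collimator sequencing for one pair of leaves. Baatar, Hamacher, Ehrgott and Woeginger proved that it is strongly NP-hard, and that it is easy if all non-zero entries are equal. We show that it stays strongly NP-hard for rows with only five distinct entries. We then show that the known dynamic program over integer partitions is essentially optimal. In terms of the largest difference $\delta$ of neighbouring entries, the problem is W[$t$]-hard for every $t$, and the Exponential Time Hypothesis excludes running time $f(\delta)N^{o(\delta)}$. In terms of the largest entry $h$ and the partition function $p$, the Strong Exponential Time Hypothesis excludes running time $p(h)^{1-\varepsilon}N^{O(1)}$. Under this hypothesis the Hardy–Ramanujan constant $\pi\sqrt{2/3}$ is therefore the best possible coefficient of $\sqrt h$ in the exponent. For algorithms that scan the row a bounded number of times, we prove the corresponding memory bound without any hypothesis.

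**Keywords:** Decomposition cardinality, consecutive ones property, multileaf collimator sequencing, integer partitions, lower bounds.

# 1 Introduction

**Definition 1.1.** Let $A=(a_1,\dots,a_N)\neq 0$ be a row of non-negative integers. For $1\le \ell<r\le N+1$ let $Y[\ell,r)$ be the binary row with ones in columns $\ell,\dots,r-1$. A **C1 decomposition** of $A$ is a representation

$$A=\sum_{k=1}^K\alpha_k\,Y[\ell_k,r_k) \tag{1}$$

with positive integers $\alpha_k$. Its **decomposition time** is $\sum_k\alpha_k$. The **decomposition cardinality** $DC(A)$ is the smallest possible $K$.

The decision problem (DC) asks whether $DC(A)\le K$ for given $A$ and $K$. We put $a_0=a_{N+1}=0$ and call the non-zero differences $\tilde a_n:=a_n-a_{n-1}$, $1\le n\le N+1$, the **jumps** of $A$. A row can be simple in three ways, measured by

- the number $d$ of distinct non-zero entries,
- the largest absolute value $\delta$ of a jump,
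- the largest entry $h$.

**Example 1.2.** The row $A=(1,4,6,5,2)$ has jumps $1,3,2,-1,-3,-2$, so $d=5$, $\delta=3$ and $h=6$. We have
$$A=Y[1,4)+3\,Y[2,5)+2\,Y[3,6).$$
Some interval must begin at each positive jump, and hence $DC(A)=3$.

**Application 1.3 (Radiation Therapy Planning).** A pair of collimator leaves exposes one interval of a beam at a time. If $A$ is the intensity profile to be delivered, $DC(A)$ is the least number of leaf settings that suffices. Small values of $h$ or $d$ correspond to coarsely discretized profiles, and small values of $\delta$ to smooth ones. See Baatar *et al.* (2004) for the model with several leaf pairs.

Baatar *et al.* (2004) proved that (DC) is strongly NP-hard (their Theorem 4.1). They also showed that the case $d=1$ is polynomially solvable, even for several rows (their Proposition 4.3). Bansal *et al.* (2006) added APX-hardness. Cambazard *et al.* (2012) and Biedl *et al.* (2013) gave dynamic programs whose states are integer partitions. The latter takes time $p(h)N$ up to a factor polynomial in $h$, where $p(h)$ is the number of partitions of $h$. Bredereck *et al.* (2015), who call the problem Vector Positive Explanation, solved it in time $N^{O(\delta)}$. They proved fixed-parameter tractability in $\delta$ when negative coefficients are allowed, and left open whether (DC) itself is fixed-parameter tractable in $\delta$ or in $d$.

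In this paper we give lower bounds for all three parameters. Section 2 collects the known tools. In Section 3 we prove strong NP-hardness for $d=5$. Section 4 shows how a single row can simulate a simple nondeterministic machine. Section 5 uses this to prove W[$t$]-hardness in $\delta$ and to exclude time $f(\delta)N^{o(\delta)}$ under the Exponential Time Hypothesis (ETH). Both questions of Bredereck *et al.* thus have negative answers unless FPT = W[1]. In Section 6 we exclude time $p(h)^{1-\varepsilon}N^{O(1)}$ under a consequence of the Strong Exponential Time Hypothesis (SETH), and we prove an unconditional memory bound for algorithms that scan the row.

# 2 Blocks and Partitions

Jumps in different columns are regarded as different objects. Every set of jumps is ordered from left to right.

**Definition 2.1.** A non-empty set of jumps is a **block** if its sum is zero and all its prefix sums are non-negative. Let $J(A)$ be the set of all jumps of $A$, and let $\beta(A)$ be the largest number of blocks into which $J(A)$ can be partitioned.

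A block begins with a positive jump and ends with a negative one. The following reformulation is due to Bansal *et al.* (2006). The second half of its proof is the extraction procedure of Baatar *et al.* (2004).

**Lemma 2.2.** *We have $DC(A)=|J(A)|-\beta(A)$. The optimum is attained by a decomposition in which every $\ell_k$ is the column of a positive jump and every $r_k$ is the column of a negative jump.*

*Proof.* "$\ge$" Given (1), consider the multigraph on $\{1,\dots,N+1\}$ with edges $\{\ell_k,r_k\}$. For a component $X$ and a column $t$, the sum $\sum_{n\in X,\,n\le t}\tilde a_n$ is the total coefficient of those intervals of $X$ that contain $t$. It is non-negative, and it is zero for $t=N+1$. So the jumps in $X$, if there are any, form a block. Since $X$ has at least $|X|-1$ edges, we get $K\ge|J(A)|-\beta(A)$.

"$\le$" A block $X$ is the set of jumps of a non-negative row, and for a partition into blocks these rows add up to $A$. In the row of $X$ take the first positive jump, in column $\ell$, and the first negative jump, in column $r$. Subtract $\alpha Y[\ell,r)$, where $\alpha$ is the smaller of their absolute values. The row is non-decreasing on $[\ell,r)$, so it stays non-negative. Each repetition removes at least one jump, and the last removes two. Hence $|X|-1$ intervals suffice. □

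The time of this decomposition is the sum of the positive jumps, which is the minimum possible. Moreover, it opens total coefficient $\max\{0,\tilde a_n\}$ and closes total coefficient $\max\{0,-\tilde a_n\}$ in column $n$. All our lower bounds therefore remain valid if minimum decomposition time is required. They also remain valid if the matrices $L$ and $R$ of Baatar *et al.* (2004, Corollary 4.2) are supplied. They apply to the constrained problem too, since a single row has no interleaf collisions.

For comparison with the lower bounds we recall a version of the dynamic program. Let $\Pi$ be the set of multisets over $\{1,\dots,\delta\}$ with at most $N$ elements and sum at most $h$.

**Algorithm 2.3 (Dynamic Programming over Partitions).**

**Input:** Row $A$

**Output:** $DC(A)$

1. Set $z(\emptyset):=0$ and $z(P):=\infty$ for all other $P\in\Pi$.
2. For $n=1,\dots,N+1$:
   - If $\tilde a_n>0$, scan $\Pi$ by increasing cardinality. Set $z(P):=\min\{z(P),z(P')+1\}$ for every $P'$ obtained from $P$ by deleting one element.
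   - If $\tilde a_n<0$, scan $\Pi$ by decreasing cardinality. Set $z(P):=\min\{z(P),z(P')\}$ for every $P'\in\Pi$ obtained from $P$ by inserting one element.
   - Set $z(P):=\infty$ whenever the sum of $P$ is not $a_n$.
3. Output $z(\emptyset)$.

The multiset $P$ lists the coefficients of the intervals covering the current column, and $z(P)$ counts the intervals begun so far. Correctness follows from Lemma 2.2. Since
$$|\Pi|\le\min\{(h+1)p(h),\,(N+1)^\delta\}$$
and $h\le\delta N$, the running time is bounded both by $p(h)h^{O(1)}N$ and by $(N+1)^{O(\delta)}$. The row is read once, and $p(h)h^{O(1)}\log(N+1)$ bits of memory suffice.

# 3 Decomposition Cardinality is NP-hard for Five Distinct Entries

Like Baatar *et al.* (2004), we start from the following strongly NP-complete problem (Garey and Johnson, 1979).

**Three Partitioning (3-PART)**

Input: Positive integers $B,Q,b_1,\dots,b_{3Q}$ with $B/4<b_j<B/2$ and $\sum_j b_j=QB$.

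Output: Can the $b_j$ be divided into $Q$ triples of sum $B$?

3-PART is fixed-parameter tractable in the number of distinct $b_j$ (Fellows *et al.*, 2012), so we cannot afford a jump of size $b_j$ for every item. We spell out each item in unary instead, and use the order of the jumps to keep its parts together.

Let $\Lambda:=64QB$ and $U:=2B\Lambda-(4B+3)$. For $0\le y\le2B$, a **run of type $y$** is the sequence
$$U,\ \underbrace{-(\Lambda-4),\dots,-(\Lambda-4)}_{y},\ \underbrace{-\Lambda,\dots,-\Lambda}_{2B-y}.$$
Its sum is $4y-(4B+3)$. The **core** is the concatenation of

- $3Q$ **item runs**, of types $B+b_j+1$ and with sums $4b_j+1$, followed by
- $Q$ **bin runs**, of type $0$ and with sum $-(4B+3)$.

The core has sum zero. Its prefix sums are non-negative at the ends of the runs, and within a run they first rise and then fall. So the core is the jump sequence of a non-negative row.

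**Lemma 3.1.** *The core contains $Q$ disjoint blocks if and only if 3-PART has output YES. Any $Q$ disjoint blocks partition the core.*

*Proof.* "$\Leftarrow$" The three item runs of a triple of sum $B$, together with one bin run, form a block.

"$\Rightarrow$" Give $U$ the label $2B$ and each negative jump the label $-1$. Each jump is $\Lambda$ times its label plus a remainder. The absolute values of all remainders add up to at most $4Q(12B+3)<\Lambda$. Hence a set of jumps with non-negative sum has non-negative label sum, and a set with sum zero has label sum zero. For $Q$ disjoint blocks we derive the following properties.

1. *Each block contains exactly four jumps $U$.* We have $U\equiv1 \pmod 4$, and the other jumps are divisible by $4$. So the number of jumps $U$ in a block is a positive multiple of $4$. There are only $4Q$ of them.
2. *The blocks partition the core.* Each block has label sum zero and thus contains $8B$ negative jumps. This accounts for all $8BQ$ of them.
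3. *Each block is a union of four runs.* At the end of a run, the prefix of every block has non-negative label sum. These label sums add up to zero, so all of them vanish. A block therefore meets each run in a set of label sum zero. Such a set is empty or the whole run.
4. *Exactly one of the four runs is a bin run.* This follows from $0<4b_j+1<4B+3$.

The three item runs of a block have total $4B+3$, so their items have sum $B$. □

The core has only three different jumps, but its row has many different entries. We remove these by returning to a fixed level after every jump.

**Theorem 3.2.** *(DC) is strongly NP-hard for rows with five distinct entries.*

*Proof.* Let $n=4Q(2B+1)$ be the length of the core. Define a sequence $S$ of length $2n$ in three parts. The first part consists of $4Q$ terms $-U$. The second part is the core. The third part has one term $+x$ for every negative term $-x$ of the core. For each $x\in\{U,\Lambda,\Lambda-4\}$, the terms $-x$ and $+x$ occur equally often in $S$, and every $-x$ precedes every $+x$.

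Let $G:=8QU$. The row $A$ begins with the entry $G$. For each term of $S$ in turn we append three entries.

| term of $S$ | entries appended | jumps created |
|---|---|---|
| $-x$ | $G+1,\ G+2x,\ G$ | $1,\ 2x-1,\ -2x$ |
| $+x$ | $G+2x,\ G+1,\ G$ | $2x,\ -(2x-1),\ -1$ |

The entries of $A$ are $G$, $G+1$, $G+2\Lambda-8$, $G+2\Lambda$ and $G+2U$. These values and the length of $A$ are polynomial in $Q$ and $B$. There are $6n+2$ jumps, of which $4n$ are odd. The even jumps are $G$, the doubled terms of $S$, and $-G$.

**Claim:** $\beta(A)\ge2n+Q+2$ $\iff$ 3-PART has output YES.

"$\Leftarrow$" Match every term $-x$ of $S$ with a term $+x$. The odd jumps of a matched pair form the two blocks $\{1,-1\}$ and $\{2x-1,-(2x-1)\}$. This gives $2n$ blocks. The jump $G$ and the doubled first part of $S$ form a block. So do the doubled third part and $-G$. The doubled core splits into $Q$ blocks by Lemma 3.1.

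"$\Rightarrow$" Every block has an even number of odd jumps, so at most $2n$ blocks contain an odd jump. At most two blocks contain the first or the last jump of $A$. Hence at least $Q$ blocks consist of doubled terms of $S$ only. Such a block begins with a positive jump, so it avoids the first part of $S$. It ends with a negative jump, so it avoids the third part. Thus the core contains $Q$ disjoint blocks, and Lemma 3.1 applies.

By Lemma 2.2, 3-PART has output YES if and only if $DC(A)\le4n-Q$. □

Lemmas 2.2 and 3.1 also show that (DC) is strongly NP-hard if the jumps take only three values. With two values, of either the jumps or the entries, the problem is easy.

**Proposition 3.3.** *(DC) can be solved in polynomial time if the jumps take only two values, or if $d\le2$.*

*Proof.* Let the jumps be $x$ and $-y$. Dividing by a common factor does not change the blocks, so assume that $x$ and $y$ are coprime. Every block has at least $y$ positive and $x$ negative jumps. Take the first $y$ positive and the first $x$ negative jumps of $A$. A prefix of $J(A)$ with $u$ positive and $v$ negative jumps satisfies $ux\ge vy$. The chosen jumps in this prefix have sum $\min\{ux,xy\}-\min\{vy,xy\}$, which lies between $0$ and $ux-vy$. So the chosen jumps form a block whose removal leaves a non-negative row. By induction $\beta(A)=|J(A)|/(x+y)$.

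Now let $d\le2$. Zero entries split the row into independent parts, so assume that there are none. All jumps except the first and the last are then $\pm s$ for some $s$. In a partition into $\beta(A)$ blocks, a block consisting of such inner jumps is a pair $\{s,-s\}$, since otherwise it could be split. There are at most two other blocks. A dynamic program need only record their current prefix sums, whether they have begun, and the number of unfinished pairs. Each of these quantities takes $O(N)$ values. □

We do not know the complexity for $d=3$ and $d=4$.

# 4 Simulation of Machines by Rows

In this section we show that the multiset $P$ of Algorithm 2.3 can be used as a memory. It can be read and rewritten arbitrarily often without any growth of $h$ or $\delta$.

**Definition 4.1.** Let $q\ge1$ and $m\ge2$. A **rule** $C\to D$ consists of two multisets of $q$ positive integers each, with no value in common. It can be applied to any multiset containing $C$, and it replaces $C$ by $D$. A **step** is a list of $m$ rules $C_j\to D_j$, not necessarily distinct, such that all $C_j$ have the same sum and all $D_j$ have the same sum. A **program** consists of a non-empty multiset $I$ of positive integers and a sequence of $T$ steps. It is **feasible** if, starting from $I$, one can apply one rule of each step in turn and arrive at $I$ again.

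The sum $\sigma_t$ of the multiset after step $t$ is determined by the sums of the rules, whichever rules are chosen. We consider only programs with $\sigma_t\ge0$ for all $t$ and $\sigma_T=\sigma_0$.

Each step will be represented by one jump for every point of the grid
$$E:=\{\pm1,\dots,\pm q\}^m.$$
The sets $E(j,i):=\{x\in E:x_j=i\}$ are the **slices** of direction $j$. Each has $s:=(2q)^{m-1}$ points. Slices of different directions intersect, so there are exactly $m$ partitions of $E$ into slices. They will stand for the $m$ rules.

**Lemma 4.2.** *There are non-zero integer labels $\lambda(x)$, $x\in E$, such that a multiset of at most $2s$ points of $E$ has label sum zero if and only if it is a multiset union of slices.*

*Proof.* Let $W\subseteq\mathbb Q^E$ be spanned by the incidence vectors of the slices. Consider the finitely many non-negative integer vectors $z\notin W$ with coordinate sum at most $2s$. Each is orthogonal to only a proper subspace of $W^\perp$. So some integer vector $\lambda\in W^\perp$ is orthogonal to none of them.

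It remains to show that a non-negative integer vector $z\in W$ is a sum of slices. We can write $z(x)=g_0+\sum_jg_j(x_j)$, where $g_0$ is a constant and each function $g_j$ has minimum $0$, attained at $x_j^*$ say. Then $g_0=z(x^*)$ is a non-negative integer. Changing one coordinate of $x^*$ shows that every $g_j(i)$ is an integer too. The constant function $1$ is a sum of slices, so $z$ is a sum of slices. Finally $s\ge2$, so a single point is not a union of slices, and $\lambda(x)\ne0$. □

**Lemma 4.3.** *Consider a step with $C_j=\{c_{j1},\dots,c_{jq}\}$ and $D_j=\{d_{j1},\dots,d_{jq}\}$, where all numbers are at most $V$. There are integer remainders $\rho(x)$, $x\in E$, with $|\rho(x)|\le V$ such that for all $j$ and all $i=1,\dots,q$:*

1. *$\rho$ is non-negative on $E(j,i)$ and has sum $d_{ji}$ there;*
2. *$\rho$ is non-positive on $E(j,-i)$ and has sum $-c_{ji}$ there;*
3. *$\rho(i,\dots,i)>0$ and $\rho(-i,\dots,-i)<0$.*

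*Proof.* Put $\rho(x)=0$ if $x$ has coordinates of both signs. On $\{1,\dots,q\}^m$ start with $1$ on the diagonal and $0$ elsewhere. No slice $E(j,i)$ exceeds its target $d_{ji}$, and the total shortfall is the same in every direction. While it is positive, choose in each direction $j$ a slice $E(j,i_j)$ below its target, and add $1$ at $(i_1,\dots,i_m)$. Treat $\{-1,\dots,-q\}^m$ in the same way, with the $c_{ji}$ and opposite signs. □

**Theorem 4.4.** *For fixed $q$ and $m$ there is a constant $\Gamma$ with the following property. From a program whose numbers are at most $V$ one can construct, in time polynomial in $|I|+T+V$, a row $A$ and an integer $K$ such that the program is feasible if and only if $DC(A)\le K$, and*
$$N\le\Gamma(|I|+T),\qquad\delta\le\Gamma V,\qquad h\le\max_t\sigma_t+\Gamma V.$$

*Proof.* Let $\Lambda:=2sV+1$, and let $\rho_t$ be the remainders for step $t$. We define $A$ by listing its jumps:

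- an **initial jump** $a$ for each element $a$ of $I$;
- for $t=1,\dots,T$ a **gadget**, consisting of the jumps $\Lambda\lambda(x)+\rho_t(x)$, $x\in E$, with the positive ones first;
- a **final jump** $-a$ for each element $a$ of $I$.

All these numbers are non-zero. The labels in a gadget add up to zero, so gadget $t$ leads from height $\sigma_{t-1}$ to height $\sigma_t$, first rising and then falling. Hence $A$ is non-negative. The bounds on $N$, $\delta$ and $h$ follow because $E$ and $\lambda$ depend only on $q$ and $m$.

Initial and final jumps get label $0$ and **weight** $s$. Gadget jumps get weight $1$. The total weight is $2s(|I|+qT)$. The sum of a set of weight at most $2s$ differs from $\Lambda$ times its label sum by less than $\Lambda$. For such a set we therefore have

$$\text{sum}\ge0\ \Rightarrow\ \text{label sum}\ge0,\qquad\text{sum}=0\ \Rightarrow\ \text{label sum}=0. \tag{2}$$

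**Claim 1:** Every block has weight at least $2s$.

Suppose that a block has smaller weight. By (2) and Lemma 4.2, the points of $E$ belonging to its gadget jumps form a multiset union of slices. Its weight is thus a multiple of $s$, and so equals $s$. A single initial or final jump is not a block. Hence the block has exactly one jump for each point of some slice $E(j,i)$, although these jumps may come from different gadgets. By Lemma 4.3, none of their remainders has sign opposite to $i$, and the remainder at $(i,\dots,i)$ is not zero. So the block has non-zero sum, a contradiction.

Set $K:=|J(A)|-|I|-qT$. By Lemma 2.2 and Claim 1, $DC(A)\le K$ holds if and only if $J(A)$ can be partitioned into blocks of weight exactly $2s$.

**Claim 2:** Such a partition exists $\iff$ the program is feasible.

Suppose that one rule $C\to D$ has been chosen in every step $t$. Say that the elements of $C$ are consumed, and those of $D$ produced, at time $t$. The elements of $I$ are produced at time $0$ and consumed at time $T+1$. The chosen rules lead from $I$ to $I$ if and only if

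$(*)$ there is a bijection that assigns to every produced element an element of the same value consumed at a strictly later time.

Call an initial jump, a final jump, or the set of jumps of a slice within one gadget a **piece**.

"$\Leftarrow$" Cut each gadget into the slices whose direction is the index of the rule applied. The sums of the pieces are the produced elements and the negatives of the consumed elements. Join the pieces in pairs according to $(*)$. Each pair consists of a piece of sum $a>0$ followed by a piece of sum $-a$. Within each piece the positive jumps come first, so the pair is a block.

"$\Rightarrow$" At the beginning and at the end of a gadget, the labels of all earlier jumps add up to zero. By (2), the prefix of each block has non-negative label sum, so all these sums are zero. Hence each block meets each gadget in a set of label sum zero. By Lemma 4.2, each block is then a disjoint union of two pieces.

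The pieces in gadget $t$ partition $E$, so they have a common direction $j(t)$. Choose rule $j(t)$ in step $t$. The two pieces of a block have sums $a$ and $-a$ for some $a>0$. They do not lie in the same gadget, since the two sides of a rule have no common value. One of them therefore lies entirely before the other, and by Definition 2.1 this is the positive one. Thus $(*)$ holds. □

We now put this result into a form that is easier to program.

**Definition 4.5.** Let $c\ge1$. A **$c$-code** is a non-empty set of at most $c$ multisets of positive integers, called **words**. All its words have the same cardinality, which is at most $c$, and the same sum.

A **$c$-machine** has $c$-codes $\mathcal C_1,\dots,\mathcal C_k$, no integer occurring in two of them. It has $n_i\ge1$ **cells** of type $i$, each holding a word of $\mathcal C_i$. If $n_i>1$, we require that different words of $\mathcal C_i$ have no common element. The machine also has a **control** $e\in\{0,1,2,3\}$. Initially $e=0$, and all cells of type $i$ hold a fixed word $u_i^0$. The **mass** of the machine is the sum of all numbers held in its cells.

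An **instruction** consists of a type $i$ and a non-empty binary relation $R$ on $\mathcal C_i\times\{0,1,2,3\}$. To execute it, choose a cell of type $i$, holding $u$ say, and replace $(u,e)$ by some $(u',e')$ with $(u,e)\,R\,(u',e')$. A list of instructions is **feasible** if the choices can be made so that the whole list is executed.

**Corollary 4.6.** *For fixed $c$ there is a constant $\Gamma$ with the following property. Consider a $c$-machine with $n$ cells and mass $\mu$, whose codes use numbers at most $V$, and a list of $T$ instructions. In time polynomial in $n+T+V$ one can construct $A$ and $K$ such that the list is feasible if and only if $DC(A)\le K$, and*
$$N\le\Gamma(n+T),\qquad\delta\le\Gamma V,\qquad h\le\mu+\Gamma(n+V).$$
*For a given machine, $A$ consists of a fixed beginning, one section of fixed length for each instruction, and a fixed end. Each section depends only on its instruction, and $K$ depends only on $T$.*

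*Proof.* For every $i$ append $n_i$ instructions of type $i$ which replace any pair by $(u_i^0,0)$. The original list is feasible if and only if the extended list can lead back to the initial configuration.

For a word $u$, obtain $\hat u$ by adding $8c+10$ to each element and then padding with ones to cardinality $c$. Represent the control by $\Phi(e):=\{2+e,\,9-e\}$. For each type, number the pairs $(u,e)$ by distinct integers $v\in\{1,\dots,4c\}$. Let $\Psi(u,e)$ consist of $10+v$, $11+8c-v$ and $c$ copies of $10$. A configuration is represented by the multiset union of $\Phi(e)$ and the $\hat u$ of all cells. Let $I$ represent the initial configuration.

Replace an instruction $(i,R)$ by two steps, with the rules

$$\hat u\uplus\Phi(e)\ \to\ \Psi(u',e')\qquad\text{for }(u,e)\,R\,(u',e'), \tag{3}$$
$$\Psi(u',e')\ \to\ \hat u'\uplus\Phi(e')\qquad\text{for }(u',e')\in\mathcal C_i\times\{0,1,2,3\}. \tag{4}$$

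The multisets $\Psi$ use only the values $10,\dots,8c+10$, which occur in no $\hat u$ or $\Phi(e)$. Within each step, the left sides have equal sums and so do the right sides. After repeating rules if necessary, we have a program with $q=c+2$ and $m=16c^2$.

A rule (3) is applicable exactly if the control is $e$ and some cell of type $i$ holds $u$. For $n_i=1$ this is because the words of $\mathcal C_i$ have equal cardinality. For $n_i>1$ it is because they have no common elements. After (3), only the rule (4) with the same pair $(u',e')$ is applicable. So the two steps execute the instruction.

Now apply Theorem 4.4 with the bound $V+8c+10$. We have $|I|=cn+2$ and $0\le\sigma_t\le\mu+O(n)$. The two gadgets of an instruction begin and end at height $\sigma_0$, which gives the statement about sections. □

# 5 Lower Bound for Small Jumps

Consider $k$ counters $x_1,\dots,x_k$ with values in $\{0,\dots,n\}$, initially zero, where $n\ge1$ is given in unary. We allow two operations.

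- A **raise** increases every counter by an arbitrary non-negative amount within its range.
- A **check** $(i,j,r,r')$ fails if $x_i=r$ and $x_j=r'$.

**Counter Checking (CC)**

Input: $k$, $n$ and a sequence of raises and checks.

Output: Can the raises be chosen so that no check fails?

With a raise before every check, this is the problem Accepting NNCCM of Bodlaender *et al.* (2021). They show that it is XNLP-complete with parameter $k$, and hence W[$t$]-hard for every $t$. (CC) also contains the $k$-clique problem for a graph on $\{0,\dots,n\}$: use one raise, followed by the checks $(i,j,r,r')$ for all $i<j$ and all equal or non-adjacent $r,r'$. Under ETH, $k$-clique cannot be decided in time $f(k)n^{o(k)}$ for any computable $f$ (Chen *et al.*, 2006).

**Theorem 5.1.** *(DC) with parameter $\delta$ is W[$t$]-hard for every $t$. Under ETH it cannot be solved in time $f(\delta)N^{o(\delta)}$ for any computable function $f$.*

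*Proof.* We simulate (CC) by a $2$-machine. For $i=1,\dots,k$ it has $n$ cells of type $i$, with the two words
$$\mathit{off}=\{4i-3,\,4i\},\qquad\mathit{on}=\{4i-2,\,4i-1\}.$$
Initially all cells are off. The counter $x_i$ is the number of cells of type $i$ that are on. A raise consists of $n$ instructions of each type, each of which may switch a cell on or do nothing.

For a control value $e$ and $0\le r\le n+1$ we can test the statement "if the control is $e$, then $x_i\ge r$" by $2r$ instructions of type $i$. All of them do nothing if the control differs from $e$. If it equals $e$, each of the first $r$ must switch a cell from on to off, and each of the last $r$ must switch a cell from off to on. The test can be executed exactly if the statement is true, and it leaves $x_i$ and the control unchanged. Exchanging on and off gives the same test for $n-x_i\ge r$.

The check $(i,j,r,r')$ succeeds if and only if one of
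$$x_i\ge r+1,\qquad n-x_i\ge n-r+1,\qquad x_j\ge r'+1,\qquad n-x_j\ge n-r'+1$$
holds. We simulate it by an instruction that sets the control arbitrarily, followed by the tests of these four inequalities for $e=0,1,2,3$ respectively.

The list has polynomial length, and $V=4k$. Corollary 4.6 yields in polynomial time an equivalent instance of (DC) with $\delta=O(k)$. Both statements follow. □

# 6 Lower Bounds for Small Entries

Let $\gamma:=\pi\sqrt{2/3}$. We use the estimates

$$p(h)<e^{\gamma\sqrt h}\quad(h\ge1),\qquad\ln p(h)=(1-o(1))\,\gamma\sqrt h \tag{5}$$

(Apostol, 1976, Chapter 14; Hardy and Ramanujan, 1918). A partition of $h$ can thus hold about $\gamma\sqrt h/\ln2$ bits. We show that almost all of this capacity is available with codes of constant size. For this we give the parts the multiplicities they have in a typical partition, see Fristedt (1993). Storing Boolean variables in groups of large constant size is a device of Lokshtanov *et al.* (2018).

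**Lemma 6.1.** *For every $\varepsilon>0$ there is a constant $c$ such that for all large $w$ one can construct, in time polynomial in $w$, a $c$-machine with the following properties. It has one cell of each type, and $|\mathcal C_i|=2^{b_i}$ with integers $b_i$ satisfying $\sum_ib_i\ge w$. For every list of instructions, the row given by Corollary 4.6 satisfies*

$$\gamma\sqrt h\le(1+\varepsilon)\,w\ln2. \tag{6}$$

*Proof.* Define
$$\nu(x):=\frac1{e^x-1},\qquad H(y):=(1+y)\ln(1+y)-y\ln y.$$
Then $H(\nu(x))=x\nu(x)-\ln(1-e^{-x})$. Expanding in powers of $e^{-x}$ gives

$$\int_0^\infty x\nu(x)\,dx=\frac{\pi^2}6,\qquad\int_0^\infty H(\nu(x))\,dx=\frac{\pi^2}3. \tag{7}$$

Choose $\theta\in(0,1)$ with $(1-\theta)^{-4}\le1+\varepsilon/2$. Then choose rationals $0<x'<x''$ such that the second integral, restricted to $[x',x'']$, is at least $(1-\theta)\pi^2/3$.

Let $g$ be a constant integer, fixed below, and let $Z$ be a large integer. There is one type for every integer $i$ with $x_i:=ig/Z\in[x',x'']$. For each of them compute an integer $k_i$ with $g\nu(x_i)-2\le k_i\le g\nu(x_i)$. There are $\binom{g+k_i-1}{k_i}$ multisets of cardinality $k_i$ over $\{ig,\dots,ig+g-1\}$, and their sums take at most $gk_i+1$ values. So we can select a set $\mathcal C_i$ of $2^{b_i}$ such multisets with a common sum, where
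$$2^{b_i}\ge\frac1{2(gk_i+1)}\binom{g+k_i-1}{k_i}.$$

The numbers $\nu(x_i)$ lie in a fixed compact subset of $(0,\infty)$. By Stirling's formula, the logarithm of the right side is therefore $gH(\nu(x_i))-O(\log g)$, uniformly in $i$ and $Z$. We fix $g$ so large that always $k_i\ge1$ and
$$b_i\ln2\ge(1-\theta)\,gH(\nu(x_i)).$$
Now $k_i$ and $2^{b_i}$ are bounded by a constant $c$ independent of $Z$.

The points $x_i$ have spacing $g/Z$. Passing from Riemann sums to integrals, we obtain for large $Z$

$$\sum_ib_i\ln2\ \ge\ (1-\theta)Z\Big(\int_{x'}^{x''}H(\nu(x))\,dx-o(1)\Big)\ \ge\ (1-\theta)^3\,\frac{\pi^2Z}3, \tag{8}$$

$$\mu\ \le\ \sum_ig\nu(x_i)(Zx_i+g)\ =\ Z^2\Big(\int_{x'}^{x''}x\nu(x)\,dx+o(1)\Big)\ \le\ \frac{\pi^2Z^2}6. \tag{9}$$

The last inequality holds because the restricted integral is strictly smaller than the first integral in (7). It is equivalent to $\gamma\sqrt\mu\le\pi^2Z/3$.

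Take $Z:=\lceil\zeta w\rceil$, where $\zeta$ is a rational constant with
$$(1-\theta)^{-3}\ln2<\pi^2\zeta/3<(1-\theta)^{-4}\ln2.$$
For large $w$, (8) gives $\sum_ib_i\ge w$, and (9) gives $\gamma\sqrt\mu\le(1+\varepsilon/2)w\ln2$. The number of cells and all numbers in the codes are $O(w)$. Hence $h\le\mu+O(w)$ by Corollary 4.6, and (6) follows. □

Identifying $\mathcal C_i$ with $\{0,1\}^{b_i}$, we regard this machine as a memory of at least $w$ bits. One instruction can **guess** a bit, that is, give it an arbitrary value and keep all other bits. A clause over the bits is **tested** as follows. The first instruction sets the control to $0$. For each literal, one instruction sets the control to $1$ if the literal is true and does nothing otherwise. The last instruction changes nothing, but can be executed only if the control is $1$.

Our time bound rests on the following hypothesis of Lampis (2025).

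**Primal Pathwidth SETH (pw-SETH).** For no $\varepsilon>0$ can satisfiability of a 3-CNF formula with $n$ variables, given with a path decomposition of width $\mathrm{pw}$ of its primal graph, be decided in time $(2-\varepsilon)^{\mathrm{pw}}n^{O(1)}$.

The primal graph joins two variables if they share a clause. Lampis (2025) proves that pw-SETH follows from SETH, and also from the Set Cover Conjecture.

**Theorem 6.2.** *Assume pw-SETH. Then for no $\varepsilon>0$ can (DC) be solved in time $p(h)^{1-\varepsilon}N^{O(1)}$. Equivalently, for no $\gamma'<\pi\sqrt{2/3}$ can it be solved in time $e^{\gamma'\sqrt h}N^{O(1)}$.*

*Proof.* The two statements are equivalent by (5). Suppose that the first fails for some $\varepsilon\in(0,1)$. Let a formula and a path decomposition be given. Apply Lemma 6.1 with $w=\mathrm{pw}+1$, increased by a constant if necessary.

Going through the bags from left to right, assign to each variable one of $w$ bits, so that variables in a common bag receive different bits. Build a list of instructions in the same order. In each bag, first guess the bits of the variables that appear there for the first time. Then test all clauses whose variables lie in the bag.

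Every clause is tested, since its variables form a clique of the primal graph. The bit of a variable does not change between its guess and its last bag. So the list is feasible if and only if the formula is satisfiable.

Corollary 4.6 produces an equivalent instance of (DC) in polynomial time. By (5) and (6) it satisfies $p(h)\le2^{(1+\varepsilon)w}$. We can therefore decide satisfiability in time $2^{(1-\varepsilon^2)\mathrm{pw}}n^{O(1)}$, contradicting pw-SETH. □

The same machine shows, without any hypothesis, that the table of Algorithm 2.3 cannot be replaced by an essentially smaller summary of the columns read so far. We use the theorem of Kalyanasundaram and Schnitger (1992): two parties holding subsets of an $n$-element set must exchange $\Omega(n)$ bits to decide, with error probability at most $1/3$, whether these subsets intersect.

**Theorem 6.3.** *Let $\varepsilon>0$ and let $h$ be sufficiently large. Consider an algorithm that reads its input $r$ times from left to right. Suppose that it computes $DC(A)$, with error probability at most $1/3$, for every row $A$ with entries at most $h$ and length at most $p(h)$. Then it needs at least $p(h)^{1-\varepsilon}/r$ bits of memory.*

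*Proof.* Apply Lemma 6.1 with
$$w:=\left\lfloor\frac{\gamma\sqrt h}{(1+\varepsilon)\ln2}\right\rfloor.$$
For $X\subseteq\{0,1\}^w$ define a list $\mathcal L(X)$ as follows. For each $z\in\{0,1\}^w$ it tests the clause that is false exactly at $z$. If $z\in X$, the last instruction of this test is replaced by one that always does nothing. The length of $\mathcal L(X)$ does not depend on $X$, and $\mathcal L(X)$ can be executed exactly if the stored bit string lies in $X$.

Given $X$ and $X'$, consider the list that guesses all $w$ bits and continues with $\mathcal L(X)$ and $\mathcal L(X')$. It is feasible if and only if $X\cap X'\ne\emptyset$. Its row has entries at most $h$ by (6). The length of the row is $O(w2^w)$, which is at most $p(h)$ for large $h$ by (5). By Corollary 4.6, the row consists of a left part depending only on $X$ and a right part depending only on $X'$, while $K$ depends on neither.

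Two parties holding $X$ and $X'$ can thus run the algorithm, handing over its memory at most $2r$ times. If it uses $M$ bits, then
$$rM=\Omega(2^w)=\Omega\big(p(h)^{1/(1+\varepsilon)}\big).$$
Since $1/(1+\varepsilon)>1-\varepsilon$, the statement follows. □
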